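# The Exact Logarithmic Regret of Online Budget Allocation with Censored Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly splits a unit budget among $K$ tasks. A share $x_k$ completes task $k$ with known probability $F_k(x_k)$, and the task's i.i.d. reward in $[0,1]$ is earned and seen only on completion. Bachoc, Cesa-Bianchi, Cesari and Colomboni proved an instance-dependent $O((\log T)^2)$ regret bound under diminishing returns and asked whether this rate is optimal.

For every fixed family of continuous, nondecreasing, concave curves, we show that the minimax regret divided by $\log T$ converges in $[0,\infty]$. The limit is half the maximal *total elasticity* of the optimal completion probabilities with respect to the mean rewards. For power curves $x^{a_k}$ with $a_k\in(0,1)$, the minimax regret is
$$\Big(\tfrac12+o(1)\Big)\Big(\sum_k\frac{a_k}{1-a_k}-\min_k\frac{a_k}{1-a_k}\Big)\log T,$$
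with no lower bound imposed on the means. The second logarithm cannot always be removed in this uniform sense. The curve $x+\frac x2\log\frac1x$ satisfies the general diminishing-returns assumption of Bachoc et al., and $K$ copies of it have minimax regret $\big(\frac{K-1}8+o(1)\big)(\log T)^2$.

## 1 Introduction

In many allocation problems, spending is the only way to learn. A platform discovers the quality of a worker only if its payment gets the job done, and a bidder discovers the value of an item only by winning it. Bachoc et al. (2025) formalized this as online budget allocation with censored semi-bandit feedback.

For power curves $F_k(x)=x^{a_k}$ and mean rewards at least $\mu_{\inf}>0$, their optimistic algorithm satisfies
$$R_T\le 800\Big(\frac{K}{a_{\min}\mu_{\inf}(1-a_{\max})}\Big)^{9/(1-a_{\max})}(\log T)^2 .$$
They obtain the same dependence on $T$ for continuously differentiable curves that have infinite slope at the origin and are strongly concave away from it. Their Remark 2 leaves the optimality of $(\log T)^2$ open and mentions, without proof, a lower bound of order $\log T$ in some cases.

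We determine how far such guarantees can be improved. We identify the curves that admit $O(\log T)$ regret uniformly over reward distributions, and for concave curves we find the best possible constant.

### 1.1 Setting

Fix $K\ge2$ and let $\Delta_K$ be the probability simplex in $\mathbb R^K$. Throughout, the curves $F_k\colon[0,1]\to[0,1]$ are known, nondecreasing, right-continuous and not identically zero. Right-continuity ensures that optimal allocations exist. We write $F(x)=(F_k(x_k))_{k\le K}$.

The reward vectors $G_1,G_2,\ldots\in[0,1]^K$ are i.i.d., with unknown law $\nu$ and mean $\mu$. Their coordinates may be dependent. In round $t$ the learner picks $X_t\in\Delta_K$, possibly at random. Put $P_t=F(X_t)$ and $B_{t,k}=\mathbb I\{U_{t,k}\le P_{t,k}\}$, where the $U_{t,k}$ are i.i.d. uniform on $[0,1]$ and independent of the rewards. The learner observes $B_{t,k}$ and $B_{t,k}G_{t,k}$ for each $k$. Let
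$$N_{t,k}=\sum_{s\le t}B_{s,k},\qquad S_{t,k}=\sum_{s\le t}B_{s,k}G_{s,k}.$$

For $z\in\mathbb R^K$, define $V(z)=\sup_{x\in\Delta_K}\langle z,F(x)\rangle$ and $\operatorname{gap}_z(P)=V(z)-\langle z,P\rangle$. The regret and the minimax regret are
$$R_T=\sum_{t=1}^T\mathbb E[\operatorname{gap}_\mu(P_t)],\qquad \mathfrak R_T(F)=\inf_{\text{algorithms}}\ \sup_\nu R_T .$$
Algorithms may depend on $F$ and $T$. In all asymptotic statements, $K$ and $F$ are fixed.

The function $V$ is convex and positively homogeneous. Call $F$ *regular* if $V$ has a locally Lipschitz gradient on $(0,\infty)^K$. In that case $p(z):=\nabla V(z)$ equals $F(x)$ for every allocation $x$ that is optimal at $z$, and $H(z):=\nabla^2V(z)$ exists almost everywhere. With the convention $0/0=0$, define
$$E_k(z)=\frac{z_kH_{kk}(z)}{p_k(z)},\qquad \mathcal E(F)=\operatorname*{ess\,sup}_{z\in(0,\infty)^K}\ \sum_{k=1}^KE_k(z).\tag{1}$$
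If $F$ is not regular, set $\mathcal E(F)=\infty$. Since $E_k=\partial\log p_k/\partial\log z_k$ wherever $p_k>0$, we call $\sum_kE_k$ the *total elasticity*.

### 1.2 Our contributions

- For all curves as above, $\liminf_T\mathfrak R_T(F)/\log T\ge\mathcal E(F)/2$ (Theorem 3).
- A greedy algorithm approaches this constant when the curves are concave, or when rewards are independent across tasks (Theorem 2). Without either assumption, $\mathfrak R_T(F)=O(\log T)$ if and only if $\mathcal E(F)<\infty$ (Corollary 1).
- For power curves we compute the constant (Corollary 2) and prove $R_T\le2\sum_k\frac{a_k}{1-a_k}(1+\log T)$ for all $T$ and $\nu$ (Theorem 1). This answers the question of Bachoc et al. We also exhibit a fixed instance on which their algorithm has regret $\Theta((\log T)^2)$ (Proposition 1).
- We construct a curve in their general diminishing-returns class whose minimax regret is asymptotic to $\frac{K-1}8(\log T)^2$ (Theorem 4).

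### 1.3 Techniques and challenges

**Why elasticity appears.** Heuristically, near-optimal play yields $tp_k$ samples of task $k$ by time $t$. The estimate of a small Bernoulli mean $\mu_k$ then has variance about $\mu_k/(tp_k)$. This costs about $H_{kk}\mu_k/(2tp_k)=E_k/(2t)$ in round $t$.

**Lower bound.** The learner can buy extra samples, and $V$ need not be smooth. We first show that logarithmic regret forces regularity. We then apply Fenchel's inequality in the random direction of the score. This gives a van Trees bound with the sharp constant even when the Hessian is discontinuous.

**Uniform upper bound.** The probabilities $p_k$ may be polynomially small in $T$, so no positive observation rate is available. We show that finite elasticity makes $V$ concave in the variables $z_k^q$ for some $q$. The error on each task is then weighted by its current observation probability, which turns a sum over rounds into a sum over samples.

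**The sharp constant.** We use the resulting $O(\log T)$ bound to couple the observations with those of the optimal allocation. The coupled errors are asymptotically Gaussian, and a telescoping identity reduces their cumulative cost to the total elasticity.

### 1.4 Related work

The closest work is Bachoc et al. (2025). We use their model, their lemma on observed rewards, and the counting step from their worst-case analysis. A similar cancellation of observation probabilities appears in Wang and Chen (2017). Montanari et al. (2026) study a related model with unknown parametric curves. Their polylogarithmic bound assumes an interior optimum and activation probabilities bounded away from zero. For unknown capped-linear curves with known rewards, Dagan and Crammer (2018) reduced the instance-dependent $(\log T)^2$ bound of Lattimore et al. (2014) to $\log T$.

Under full feedback, greedy play has logarithmic regret on strongly convex sets when the gains satisfy a growth condition (Huang et al., 2017) or are nonnegative (Molinaro, 2020). In those settings the action does not affect what is observed.

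Our estimator is an add-constant rule in the spirit of Krichevsky and Trofimov (1981). Our constant is an analogue of the $\frac{K-1}2\log T$ minimax redundancy in universal coding (Xie and Barron, 1997). The lower bounds build on integrated two-point tests (Ziv and Zakai, 1969) and on the van Trees inequality (Gill and Levit, 1995). Besbes and Muharremoglu (2013) give earlier logarithmic lower bounds for a censored decision problem. The concavity property above is $q$-concavity from the theory of Banach lattices (Lindenstrauss and Tzafriri, 1979), and the telescoping step resembles the smoothing analysis of Abernethy et al. (2014).

## 2 Algorithm and logarithmic regret for power curves

The algorithm credits each task with a fixed fictitious reward and then acts greedily.

> **Algorithm 1.** Input: $c_1,\dots,c_K>0$.
> For $t=0,1,2,\dots$, set $m_{t,k}=\dfrac{S_{t,k}+c_k}{N_{t,k}+1}$ and play $X_{t+1}\in\arg\max_{x\in\Delta_K}\langle m_t,F(x)\rangle$.

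"Parameter $c$" means $c_1=\dots=c_K=c$. For regular $F$, let $D(z,m)=V(z)-\langle z,p(m)\rangle$. This is the Bregman divergence of $V$, and Algorithm 1 has regret $\sum_{t=0}^{T-1}\mathbb E[D(\mu,m_t)]$. For $q>1$ and $u\ge0$, put
$$\varphi_q(u)=\frac{u^q-1}q-(u-1).$$
This quantity is nonnegative and nondecreasing in $q$.

**Theorem 1.** *Let $F_k(x)=x^{a_k}$ with $a_k\in(0,1)$, and put $\epsilon_k=a_k/(1-a_k)$. For all $T\ge1$ and all $\nu$, Algorithm 1 with $c_k=2+\epsilon_k/2$ satisfies*
$$R_T\le2\sum_{k=1}^K\epsilon_k\,(1+\log T).$$

*Proof.* Let $q_k=1+\epsilon_k$. The optimal allocation $x$ at $m\in(0,\infty)^K$ has a Lagrange multiplier $\lambda$ with $\lambda x_k=a_km_kp_k(m)$. Therefore
$$V(\mu)\le\lambda+\sum_k\sup_{y\ge0}\,(\mu_ky^{a_k}-\lambda y)=\sum_km_kp_k(m)\Big(a_k+\frac{(\mu_k/m_k)^{q_k}}{q_k}\Big).$$
Subtracting $\langle\mu,p(m)\rangle$ gives
$$D(\mu,m)\le\sum_kp_k(m)\,m_k\,\varphi_{q_k}(\mu_k/m_k).\tag{2}$$
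By Lemmas 1 and 2(a) in Appendix A, $R_T\le\sum_k\sum_{n=0}^{T-1}\frac{\epsilon_kc_k}{q_k(n+1)}$. Finally, $c_k\le2q_k$. ∎

**Comparison with optimism and with full feedback.** The next result, proved in Appendix E, shows that the second logarithm cannot be removed from the guarantee for the optimistic algorithm. It also gives a benchmark for the cost of censoring.

**Proposition 1.**

*(i) Let $K=2$, $F_1(x)=F_2(x)=\sqrt x$ and $G_t\equiv(1,\frac12)$. Algorithm 2 of Bachoc et al., with their tuning $\delta=(KT)^{-2}$, has $R_T=\Theta((\log T)^2)$.*

*(ii) Let $F_k(x)=x^a$ for all $k$, with $a\in(0,1)$. If all of $G_t$ is revealed after each round, some algorithm has $\sup_\nu R_T\le C_aK^{1-a}(1+\log T)$, where $C_a$ depends only on $a$.*

## 3 Minimax analysis of Algorithm 1 and matching lower bound

**Theorem 2.** *Suppose $\mathcal E(F)<\infty$. For each $c\in(0,1]$, Algorithm 1 with parameter $c$ has $\sup_\nu R_T=O(\log T)$. If the curves are concave, then*
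$$\limsup_{T\to\infty}\ \sup_\nu\frac{R_T}{\log T}\le\frac{\mathcal E(F)}2+C_0\sqrt c,$$
*where $C_0$ depends only on $K$ and $\mathcal E(F)$. The same inequality holds without concavity if the supremum is restricted to laws with independent coordinates.*

**Proof sketch.** An analogue of (2) holds whenever $\mathcal E(F)$ is finite, and gives the first claim. For the second, we treat task $k$ separately until $t\mu_kp_k(\mu)$ reaches a fixed power of $\log T$. Up to that time, its terms in (2) add up to at most $(c+o(1))\log T$. Afterwards its error can be replaced by a Gaussian one. The full proof is in Appendix C.

**Theorem 3.** *For every family of curves as in Section 1.1, including those with $\mathcal E(F)=\infty$,*
$$\liminf_{T\to\infty}\frac{\mathfrak R_T(F)}{\log T}\ge\frac{\mathcal E(F)}2 .$$
*This remains true if the rewards are known to be independent Bernoulli variables.*

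**Proof sketch.** Two-point tests along coordinate lines show that $F$ is regular whenever the left side is finite. A prior concentrated near $z$ then forces the constant $\frac12\sum_k(1-z_k)E_k(z)$. Elasticities are invariant under rescaling of $z$, so shrinking $z$ removes the factors $1-z_k$. The full proof is in Appendix B.

Letting $c\to0$ yields our main conclusion.

**Corollary 1.** *For concave curves, $\mathfrak R_T(F)/\log T\to\mathcal E(F)/2$. For all curves as in Section 1.1, $\mathfrak R_T(F)=O(\log T)$ if and only if $\mathcal E(F)<\infty$.*

For smooth curves the constant is explicit.

**Corollary 2.** *Suppose each $F_k$ is $C^2$ on $(0,1]$, with $F_k'>0>F_k''$ there and $F_k'(0+)=\infty$. Put $\gamma_k=-F_k'/F_k''$ and $\epsilon_k=\gamma_kF_k'/F_k$. Then*
$$\lim_{T\to\infty}\frac{\mathfrak R_T(F)}{\log T}=\frac12\sup_{x\in\Delta_K,\ x>0}\ \sum_k\epsilon_k(x_k)\Big(1-\frac{\gamma_k(x_k)}{\sum_i\gamma_i(x_i)}\Big).$$
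*The limit is finite if and only if there is $r>1$ such that every $F_k^{\,r}$ is concave. For power curves it equals $\frac12\big(\sum_k\frac{a_k}{1-a_k}-\min_k\frac{a_k}{1-a_k}\big)$.*

*Proof.* The optimum at $z$ is interior and solves $z_kF_k'(x_k)=\lambda_0$ for a multiplier $\lambda_0>0$. Every interior $x$ arises in this way. The implicit function theorem gives regularity, together with
$$dx_k=\gamma_k\,(d\log z_k-d\log\lambda_0),\qquad d\log\lambda_0=\frac{\sum_i\gamma_i\,d\log z_i}{\sum_i\gamma_i}.$$
With $v_k=\gamma_k/z_k$, it follows that
$$H=\operatorname{diag}\Big(\frac{\epsilon_kp_k}{z_k}\Big)-\frac{\lambda_0\,vv^\top}{\sum_i\gamma_i},\qquad E_k=\epsilon_k\Big(1-\frac{\gamma_k}{\sum_i\gamma_i}\Big).\tag{3}$$
This proves the formula, and shows that the limit is finite if all the $\epsilon_k$ are bounded.

If some $\epsilon_k$ is unbounded, it diverges along a sequence $x_k\to0$. Split the remaining budget equally, so that $\bar\gamma=\sum_{i\ne k}\gamma_i$ stays bounded away from zero. Then $E_k\ge\frac12\min\{\epsilon_k,\bar\gamma F_k'\}\to\infty$. The criterion follows because $(F_k^r)''\le0$ is equivalent to $\epsilon_k\le1/(r-1)$.

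For power curves, $\epsilon_k=a_k/(1-a_k)$ and $\gamma_k=x_k/(1-a_k)$. The weights $\gamma_k/\sum_i\gamma_i$ range over the open simplex, which gives the stated value. ∎

**Remark 1 (The cost of censoring).** For $K$ copies of $x^a$, the limit is $\frac{a(K-1)}{2(1-a)}$. By Proposition 1(ii), censoring multiplies the coefficient of $\log T$ by at least order $K^a$. In contrast, Bachoc et al. show that in the worst case over curves it costs at most logarithmic factors.

**Remark 2 (Finite slope at the origin).** If $\mathcal E(F)<\infty$, then $p(z)$ has positive coordinates for all $z>0$ (Lemma 3). For exponential curves $1-e^{-\alpha_kx}$ with $\alpha_k>0$, a task of small enough value receives no budget. Hence $\mathfrak R_T(F)/\log T\to\infty$ for these curves, although they are smooth and strongly concave.

## 4 A diminishing-returns curve with $(\log T)^2$ minimax regret

The curve below is $\frac12$-strongly concave, is smooth on $(0,1]$, and has infinite slope at zero. It therefore satisfies Assumption 2 of Bachoc et al.

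**Theorem 4.** *Let $F_k(x)=x+\frac x2\log\frac1x$ for all $k$, with $F_k(0)=0$. Then*
$$\lim_{T\to\infty}\frac{\mathfrak R_T(F)}{(\log T)^2}=\frac{K-1}8 .$$
*Algorithm 1 with parameter $c=(\log T)^{3/2}$ attains this constant.*

**Proof sketch.** A task with optimal share $T^{-\beta}$ has elasticity about $\beta\log T$, and its mean becomes estimable around round $T^\beta$. It therefore costs about $\frac12\beta(1-\beta)(\log T)^2$. The worst choice is $\beta=\frac12$, and all tasks but one can have such a share. The full proof is in Appendix D.

The hard instances have $K-1$ means of order $1/\log T$. Theorem 4 concerns the worst case over means, and does not assert that a fixed instance requires $(\log T)^2$ regret.

## 5 Conclusions, limitations and future work

Total elasticity decides whether censored budget allocation has logarithmic minimax regret, and for concave curves it gives the exact constant. Power curves have minimax regret of order $\log T$, while the wider diminishing-returns class contains a curve of order $(\log T)^2$.

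Our sharp constants are asymptotic, and we do not estimate the lower-order terms. We prove no analogue, for Algorithm 1, of the $\widetilde O(K\sqrt T)$ guarantee that optimism has on arbitrary curves. The exact constant for nonconcave curves with dependent rewards remains open.

## Appendix A. Preliminary results

In the appendices, $L=\log T$, $\|\cdot\|$ is the Euclidean or operator norm, and $\boldsymbol e_k$ is the $k$-th basis vector. Sums over $t<T$ or $n<T$ start at zero.

For regular $F$, $z>0$, $h\in\mathbb R^K$ and $P\in F(\Delta_K)$, the inequality $\langle z+h,P\rangle\le V(z+h)$ rearranges to
$$\operatorname{gap}_z(P)\ge\langle h,P-p(z)\rangle-D(z+h,z).\tag{4}$$
Also, $0\le D(z+h,z)\le\|h\|_1$.

The successive observed rewards of task $k$, continued by fresh draws after round $T$, are i.i.d. with the law of $G_{1,k}$ (Bachoc et al., 2025, Lemma 1 and the proof of Corollary 2). Let $S_k(n)$ be the sum of the first $n$ of them. Let $\mathcal F_t$ be generated by $(G_s,U_s)_{s\le t}$ and the learner's random seed.

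**Lemma 1.** *For $\psi\ge0$, $T'\le T$ and events $\mathcal B_t\in\mathcal F_t$,*
$$\sum_{t<T'}\mathbb E\big[\mathbb I_{\mathcal B_t}P_{t+1,k}\,\psi(N_{t,k},S_{t,k})\big]\le\mathbb E\Big[\mathbb I_{\bigcup_t\mathcal B_t}\sum_{n<N_{T',k}}\psi(n,S_k(n))\Big].$$

*Proof.* Conditioning on $\mathcal F_t$ lets us replace $P_{t+1,k}$ by $B_{t+1,k}$. Each $n<N_{T',k}$ equals $N_{t,k}$ for exactly one $t<T'$ with $B_{t+1,k}=1$. ∎

**Lemma 2.** *Let $S$ be a sum of $n\ge0$ i.i.d. variables in $[0,1]$ with mean $\mu$. For $q>1$ and $c>0$, put $m=(S+c)/(n+1)$ and $W=m\varphi_q(\mu/m)$.*

*(a) If $c\ge2+\frac{q-1}2$, then $\mathbb EW\le\frac{q-1}q\cdot\frac c{n+1}$.*

*(b) If $c\le1$, then $\mathbb EW^j\le C(q,c,j)\,(n+1)^{-j}$ for each integer $j\ge1$.*

*(c) If $c\le1$ and $n\mu\le1$, then $\mathbb EW\le\frac c{n+1}+C(q,c)\,\mu$.*

*Proof.* (a) Let $\epsilon=q-1$. For $s>0$ and $u=1-e^{-s}$, we have $\mathbb Ee^{-sS}\le e^{-n\mu u}$ and $u\le s\le u/\sqrt{1-u}$. Hence
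$$\mathbb E(S+c)^{-\epsilon}=\int_0^\infty\frac{s^{\epsilon-1}e^{-cs}\,\mathbb Ee^{-sS}}{\Gamma(\epsilon)}\,ds\le\int_0^1\frac{u^{\epsilon-1}(1-u)^{c-1-\epsilon/2}e^{-n\mu u}}{\Gamma(\epsilon)}\,du\le(n\mu+1)^{-\epsilon}.$$
Thus $\mu^q\,\mathbb Em^{-\epsilon}\le\mu$. The claim follows from $W=\frac1q\mu^qm^{-\epsilon}+\frac\epsilon qm-\mu$ and $\mathbb Em\le\mu+\frac c{n+1}$.

(b) and (c). Put $s=S+c$ and $b=(n+1)\mu$. Since $\varphi_q(u)\le1+u^q$,
$$(n+1)W=s\varphi_q(b/s)\le s+b^qc^{1-q}.$$
This proves (c), where $b\le2$. It also proves (b) for $b\le4$.

Suppose $b>4$. Since $\varphi_q(u)\le C(u-1)^2$ on $[0,2]$, we have $(n+1)W\le C(s-b)^2/b$ on $\{s\ge b/2\}$. Bernstein's inequality gives $\mathbb E(s-b)^{2j}\le Cb^j$. The event $\{s<b/2\}$ implies $S\le\frac23n\mu$, and so has probability at most $e^{-b/24}$. On that event, $(n+1)W\le b+b^qc^{1-q}$. Adding the two contributions proves (b). ∎

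**Lemma 3.** *Suppose $\mathcal E=\mathcal E(F)<\infty$, and let $q=2+\mathcal E$. For $m\in(0,\infty)^K$ and $z\in[0,\infty)^K$,*
$$D(z,m)\le\sum_kp_k(m)\,m_k\,\varphi_q(z_k/m_k).$$
*Moreover, $p_k(m)>0$ for every $k$.*

*Proof.* Almost everywhere, $H$ is symmetric and positive semidefinite. Its $k$-th row vanishes where $p_k=0$, because $p_k\ge0$. On the other coordinates, the matrix with entries $H_{ki}\sqrt{z_kz_i/(p_kp_i)}$ has trace at most $\mathcal E$. Hence $H\preceq\mathcal E\operatorname{diag}(p_k/z_k)$.

Consider $w\mapsto V(w_1^{1/q},\dots,w_K^{1/q})$. Its gradient is locally Lipschitz. With $z_k=w_k^{1/q}$ and $J=\operatorname{diag}(z_k/(qw_k))$, its Hessian is almost everywhere
$$J\big[H-(q-1)\operatorname{diag}(p_k/z_k)\big]J\preceq0 .$$
It is therefore concave. Its tangent inequality, extended to the boundary by continuity, is
$$V(z)\le V(m)+\frac1q\sum_kp_k(m)m_k\big((z_k/m_k)^q-1\big).$$
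Subtracting $\langle z,p(m)\rangle$ proves the bound. If $p_k(m)=0$, the same inequality gives $V(m+s\boldsymbol e_k)\le V(m)$ for all $s>0$. This contradicts $F_k(1)>0$. ∎

**Lemma 4.** *If $F$ is regular and the curves are concave, then $H_{ik}\le0$ for $i\ne k$ wherever $H$ exists.*

*Proof.* Let $x$ and $x'$ be optimal at $z$ and $z'=z+s\boldsymbol e_k$, where $s>0$. Suppose $F_i(x_i')>F_i(x_i)$. Then $x_i'>x_i$, so $x_j'<x_j$ for some $j$. Put $d=\min\{x_i'-x_i,\,x_j-x_j'\}$. Concavity, optimality of $x'$, and $z_j'\ge z_j$ give
$$\begin{aligned}z_i[F_i(x_i+d)-F_i(x_i)]&\ge z_i[F_i(x_i')-F_i(x_i'-d)]\\&\ge z_j'[F_j(x_j'+d)-F_j(x_j')]\ge z_j[F_j(x_j)-F_j(x_j-d)].\end{aligned}$$
So $x+d(\boldsymbol e_i-\boldsymbol e_j)$ is also optimal at $z$. By concavity $F_i(x_i+d)>F_i(x_i)$, although both must equal $p_i(z)$. This contradiction shows that $p_i$ is nonincreasing in $z_k$. ∎

## Appendix B. Lower bound: proof of Theorem 3

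Restrict attention to independent Bernoulli rewards. Let $\Lambda$ be the lower limit of the corresponding minimax regret divided by $L$. We may assume $\Lambda<\infty$. Choose horizons $T\to\infty$ and algorithms with $\sup_\mu R_T\le(\Lambda+o(1))L$. Write $\rho_t(\mu)=\mathbb E_\mu[\operatorname{gap}_\mu(P_{t+1})]$.

**Step 1: $F$ is regular.** Fix all means but the $k$-th, and view $V$ and $\rho_t$ as functions $v(s)$ and $\rho_t(s)$ of that mean. Let $0<\beta\le a<b\le\frac12$, with $v$ differentiable at $a$ and $b$. Put $h=\sqrt{\beta/(16t)}$, and take $t$ large enough that $h\le\beta/2$.

For $s\in[a,b]$, the KL divergence between the first $t$ rounds under $s+h$ and under $s-h$ is at most $t(2h)^2/(\beta/4)=1$. By Pinsker's inequality, the total variation distance is at most $3/4$. The two gaps of any action add up to at least $v(s+h)+v(s-h)-2v(s)$. Therefore
$$\rho_t(s+h)+\rho_t(s-h)\ge\tfrac14\big[v(s+h)+v(s-h)-2v(s)\big].$$
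The integral of the bracket over $[a,b]$ is
$$\int_0^h\big[v(b+u)-v(b-u)-v(a+u)+v(a-u)\big]du=h^2\big(v'(b)-v'(a)+o(1)\big).$$
For any small fixed $\eta>0$ and all large $t$, the integral of the left side is at most $2\int_{a-\eta}^{b+\eta}\rho_t$. Sum over these $t<T$, divide by $L$, and let $T\to\infty$ and then $\eta\to0$. This yields
$$v'(b)-v'(a)\le128\Lambda(b-a)/\beta .$$

Thus the convex function $V$ has partial derivatives everywhere on $(0,\frac12)^K$, and so is differentiable there. For small $h\in\mathbb R^K$, locally uniformly in $z$,
$$V(z+h)\le\frac1K\sum_kV(z+Kh_k\boldsymbol e_k)\le V(z)+\langle\nabla V(z),h\rangle+C\|h\|^2 .$$
A convex function with such a bound has a locally Lipschitz gradient. Homogeneity extends this to $(0,\infty)^K$.

**Step 2: the score identity.** Draw the means independently, with densities
$$\pi_k(u)\propto\big(1-(u-z_k)^2/\delta^2\big)_+^4$$
supported inside $(0,1)$. The joint density of $\mu$ and the history of $t$ rounds depends on $\mu$ only through $\prod_k\pi_k(\mu_k)\mu_k^{S_{t,k}}(1-\mu_k)^{N_{t,k}-S_{t,k}}$. Its logarithmic derivative in $\mu_k$ is
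$$\sigma_{t,k}=\frac{\pi_k'(\mu_k)}{\pi_k(\mu_k)}+\frac{S_{t,k}-\mu_kN_{t,k}}{\mu_k(1-\mu_k)} .$$
The first term has a finite fourth moment, and second moment $C/\delta^2$. Given $\mu$, the second terms are centered martingales, orthogonal for different $k$, with variances $\mathbb E_\mu N_{t,k}/(\mu_k(1-\mu_k))$.

Let $Y$ be a bounded function of the history and the seed. Since $p_k$ is Lipschitz on the support, integration by parts in $\mu_k$ gives
$$\mathbb E\big[\sigma_{t,k}(Y-p_k(\mu))\big]=\mathbb E[H_{kk}(\mu)].\tag{5}$$

**Step 3: the regret of one round.** Let $z\in(0,1)^K$ be a Lebesgue point of $H$, and fix a small $\delta$. Put $w_k=z_k(1-z_k)/p_k(z)$ if $p_k(z)>0$, and $w_k=0$ otherwise. Apply (4) at $\mu$ with $h_k=w_k\sigma_{t,k}/t$. By (5),
$$\mathbb E\rho_t(\mu)\ge\frac1t\sum_kw_k\,\mathbb EH_{kk}(\mu)-\mathbb ED(\mu+h,\mu).\tag{6}$$

On the support of the prior, $D(\mu+u,\mu)\le C\|u\|^2$ for all $u\in\mathbb R^K$. For small $u$ this is regularity, and for the others it follows from $D(\mu+u,\mu)\le\|u\|_1$. The function
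$$\omega_t(\mu)=\sup_{0<\|u\|\le t^{-1/4}}\frac{|D(\mu+u,\mu)-\frac12u^\top H(\mu)u|}{\|u\|^2}$$
is uniformly bounded and tends to zero almost everywhere. Azuma's inequality gives $\mathbb E\|h\|^4=O(t^{-2})$. Hence, uniformly over algorithms,
$$\mathbb E\big|D(\mu+h,\mu)-\tfrac12h^\top H(\mu)h\big|\le\sqrt{\mathbb E\omega_t^2\ \mathbb E\|h\|^4}+Ct^{1/2}\,\mathbb E\|h\|^4=o(1/t).$$

Next apply (4) with the vector $L^{-1/2}\boldsymbol e_k$ and sum over rounds. This gives
$$\mathbb E_\mu N_{t,k}\le tp_k(\mu)+CtL^{-1/2}+CL^{3/2},$$
which is $t(p_k(\mu)+o(1))$ for $L^2\le t<T$. By orthogonality of the martingales, and since $H_{kk}\ge0$, inequality (6) becomes, uniformly in this range,
$$\mathbb E\rho_t(\mu)\ge\frac1t\Big(\sum_k\mathbb E\Big[H_{kk}(\mu)\Big(w_k-\frac{w_k^2\,p_k(\mu)}{2\mu_k(1-\mu_k)}\Big)\Big]-o(1)\Big).$$

**Step 4: conclusion.** Sum over $L^2\le t<T$ and divide by $L$. Let $T\to\infty$ and then $\delta\to0$. We obtain
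$$\Lambda\ge\frac12\sum_k(1-z_k)E_k(z)\qquad\text{for almost every }z\in(0,1)^K.$$
Each $E_k$ is homogeneous of degree zero, so the essential supremum in (1) can be taken over $(0,\eta)^K$ for any $\eta\in(0,1)$. Thus $\Lambda\ge(1-\eta)\mathcal E(F)/2$. Let $\eta\to0$. ∎

## Appendix C. Upper bound: proof of Theorem 2

Write $\mathcal E=\mathcal E(F)$, $q=2+\mathcal E$ and $\theta=\sqrt c$. Constants $C_0$ depend only on $K$ and $\mathcal E$. Constants $C$ may also depend on $c$. Every $o(\cdot)$ refers to $T\to\infty$ and is uniform in $\nu$ and $t$.

For fixed $T$, the regret is continuous in $\nu$ for the total variation distance. By mixing $\nu$ with a small point mass, we may place $\mu$ in any prescribed subset of $(0,1)^K$ of full measure. By Fubini's theorem, we may therefore assume the following. On each slice obtained by fixing some coordinates at their values in $\mu$, the Hessian exists and $\sum_kE_k\le\mathcal E$ almost everywhere.

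Put $p_k^*=p_k(\mu)>0$, $r_k=\mu_kp_k^*$ and $W_{t,k}=m_{t,k}\varphi_q(\mu_k/m_{t,k})$. Let $W_k(n)$ be the same expression computed from the first $n$ samples of task $k$.

**Step 1: a crude bound.** Lemma 3 gives $D(\mu,m_t)\le\sum_kP_{t+1,k}W_{t,k}$. By Lemma 2(b) and Minkowski's inequality, $\sum_{n<T}W_k(n)$ has second moment at most $CL^2$. Lemma 1 and the Cauchy–Schwarz inequality then give, for $\mathcal B_t\in\mathcal F_t$,
$$\sum_{t<T}\mathbb E[\mathbb I_{\mathcal B_t}D(\mu,m_t)]\le CL\sqrt{\mathbb P\big(\textstyle\bigcup_t\mathcal B_t\big)}.\tag{7}$$
In particular $R_T\le CL$, which is the first claim.

**Step 2: coupling with the optimal allocation.** Let $B_{t,k}^*=\mathbb I\{U_{t,k}\le p_k^*\}$ and $M_{t,k}=\sum_{s\le t}|B_{s,k}-B_{s,k}^*|$. Inequality (4) with $h=\pm L^{-5}\mu_k\boldsymbol e_k$, together with Lemma 3, gives
$$\mu_k|P_{s,k}-p_k^*|\le CL^{-5}r_k+L^5\operatorname{gap}_\mu(P_s).$$
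Hence, for $t\le T$,
$$\mu_k\,\mathbb EM_{t,k}\le C(L^{-5}tr_k+L^6).\tag{8}$$
Set $\tau_k=\lceil L^{11}/r_k\rceil$ and $A_t=\{k:\tau_k\le t\}$. For $k\in A_t$, (8) gives $\mathbb EM_{t,k}\le CL^{-5}tp_k^*$.

Define $\xi_{s,k}=B_{s,k}^*(G_{s,k}-\mu_k)/\sqrt{r_k}$, which is centered with variance at most one. Define also
$$y_{t,k}=\sqrt{r_k}\Big(\frac{m_{t,k}}{\mu_k}-1\Big),\qquad y_{t,k}^*=\frac1t\sum_{s\le t}\xi_{s,k},\qquad Q_{t,k}=\sum_{s\le t}(B_{s,k}-B_{s,k}^*)(G_{s,k}-\mu_k).$$
Then $Q_{t,k}$ is a martingale with $\mathbb EQ_{t,k}^2\le\mu_k\mathbb EM_{t,k}$, and
$$y_{t,k}=\frac{tp_k^*}{N_{t,k}+1}\Big(y_{t,k}^*+\frac{Q_{t,k}+c-\mu_k}{t\sqrt{r_k}}\Big).$$
Let $\mathcal G_t$ be the event that, for all $k\in A_t$,
$$M_{t,k}\le\frac{tp_k^*}{L^2},\qquad\Big|\sum_{s\le t}(B_{s,k}^*-p_k^*)\Big|\le\frac{tp_k^*}{L^2},\qquad|Q_{t,k}|\le\frac{\sqrt{tr_k}}L,\qquad|y_{t,k}^*|\le\frac L{\sqrt t}.$$

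Split $[\tau_k,T]$ into $O(L)$ dyadic blocks. Markov's inequality and Doob's maximal inequality show that the four conditions fail somewhere in a given block with probabilities at most $CL^{-3}$, $CL^{-7}$, $CL^{-3}$ and $CL^{-2}$, respectively. So $\mathbb P(\bigcup_t\mathcal G_t^c)\le C/L$. By (7), the events $\mathcal G_t^c$ contribute $o(L)$ to the regret. On $\mathcal G_t$, the formula for $y_{t,k}$ yields
$$|y_{t,k}-y_{t,k}^*|\le\frac C{L\sqrt t}\qquad(k\in A_t).\tag{9}$$

**Step 3: the local geometry.** The set $A_t$ is constant on each of at most $K+1$ intervals of time. Fix such an interval $[t_0,t_1)$, with $A_t=A\ne\emptyset$. Put $r=\min_{k\in A}r_k$, so that $tr\ge L^{11}$ on this interval. From now on, $y_t$, $y_t^*$ and $\xi_s$ denote vectors in $\mathbb R^A$.

For $y\in\mathbb R^A$, let $z(y)_k=\mu_k(1+y_k/\sqrt{r_k})$ if $k\in A$, and $z(y)_k=\mu_k$ otherwise. The function $f(y)=D(z(y),\mu)$ is convex. By Lemma 3, $0\le f(y)\le C_0\|y\|^2$ for $\|y\|\le\sqrt r/2$. Convexity then gives $\|\nabla f(y)\|\le C_0\|y\|$ for $\|y\|\le\sqrt r/4$. Direct calculation shows that
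$$\partial_kf(y)=\sqrt{r_k}\Big(\frac{p_k(z(y))}{p_k^*}-1\Big),\qquad D(\mu,z(y))=\langle y,\nabla f(y)\rangle-f(y).$$

Let $\varrho=\sqrt r/L$. For $\|y\|\le2\varrho$ and $k\in A$, both $z(y)_k/\mu_k$ and $p_k(z(y))/p_k^*$ lie within $C_0/L$ of one. Let $\Sigma$ be the covariance matrix of $\xi_1$. We claim that, almost everywhere on this ball,
$$\operatorname{tr}(\Sigma\nabla^2f)\le\operatorname{tr}\nabla^2f=\sum_{k\in A}\frac{\mu_kH_{kk}(z(y))}{p_k^*}\le\Big(1+\frac{C_0}L\Big)\mathcal E.\tag{10}$$
Only the first inequality remains to be checked. Writing $G=G_1$, we have
$$\operatorname{tr}(\Sigma\nabla^2f)=\sum_{k,i\in A}H_{ki}\operatorname{Cov}(G_k,G_i)+\sum_{k\in A}H_{kk}\operatorname{Var}(G_k)\Big(\frac1{p_k^*}-1\Big).$$
Since $\operatorname{Var}(G_k)\le\mathbb EG_k^2\le\mu_k$, it suffices to bound the first sum by $\sum_{k\in A}H_{kk}\mu_k$. This is immediate for independent coordinates. For concave curves, $H\succeq0$ bounds that sum by $\sum_{k,i\in A}H_{ki}\mathbb E[G_kG_i]$, whose off-diagonal terms are nonpositive by Lemma 4.

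Fix a smooth function $\chi\colon\mathbb R^A\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. Put
$$\tilde f(y)=\chi(y/\varrho)f(y),\qquad g(y)=\langle y,\nabla\tilde f(y)\rangle-\tilde f(y).$$
The bounds on $f$, $\nabla f$ and $\operatorname{tr}\nabla^2f$ show that $\nabla\tilde f$ is $C_0$-Lipschitz on $\mathbb R^A$. Since $\nabla g=(\nabla^2\tilde f)y$ almost everywhere,
$$g(0)=0,\qquad|g(y)-g(y')|\le C_0(\|y\|+\|y'\|)\,\|y-y'\|.\tag{11}$$

**Step 4: separating the tasks outside $A$.** On $\mathcal G_t$ we have $\|y_t\|\le CL/\sqrt t\le\varrho/2$ for large $T$. Let $z=z(y_t)$. This vector agrees with $m_t$ on $A$ and with $\mu$ elsewhere. The definition of $D$ gives
$$D(\mu,m_t)=D(\mu,z)+D(z,m_t)+\langle z-\mu,\,p(m_t)-p(z)\rangle .$$
Apply (4) at $z$ with $h=\theta(z-\mu)$. It bounds the last term by $[D(z,m_t)+D(z+h,z)]/\theta$. The quantity $D(z+h,z)$ is the Bregman divergence of $f$ between $(1+\theta)y_t$ and $y_t$, so it is at most $C_0\theta^2\|y_t\|^2$. Applying Lemma 3 to $D(z,m_t)$, we obtain on $\mathcal G_t$
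$$D(\mu,m_t)\le g(y_t)+C_0\theta\|y_t\|^2+\frac2\theta\sum_{k\notin A}P_{t+1,k}W_{t,k}.$$

We have $\mathbb E\|y_t^*\|^2\le K/t$. Since $\xi_{s,k}^2\le1/r\le t$, we also have $\mathbb E\|y_t^*\|^4\le C/t^2$. Thus (9), (11) and $\mathbb P(\mathcal G_t^c)\le C/L$ imply
$$\mathbb E[\mathbb I_{\mathcal G_t}D(\mu,m_t)]\le\mathbb Eg(y_t^*)+\frac{C_0\theta+o(1)}t+\frac2\theta\sum_{k\notin A_t}\mathbb E[P_{t+1,k}W_{t,k}].\tag{12}$$
When $A_t=\emptyset$, Lemma 3 gives this bound with the last term alone.

**Step 5: the Gaussian computation.** Let $\zeta\sim N(0,\Sigma)$. The vector $\sqrt t\,y_t^*$ has covariance $\Sigma$, with $\operatorname{tr}\Sigma\le K$. It is a sum of independent centered vectors of norm at most $\sqrt KL^{-11/2}$.

Its quadratic Wasserstein distance to $\zeta$ is therefore uniformly $o(1)$. Indeed, any sequence of instances and times with $T\to\infty$ has a subsequence along which $A$ is fixed and $\Sigma$ converges. Along it, the Lindeberg–Feller theorem gives both vectors the same Gaussian weak limit, and their second moments converge to that of the limit. This implies Wasserstein convergence (Villani, 2009, Theorem 6.9).

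By (11), $\mathbb Eg(y_t^*)=\mathbb Eg(\zeta/\sqrt t)+o(1/t)$. Also by (11), replacing $t$ by $s\in[t,t+1]$ changes the Gaussian expectation by $O(t^{-2})$.

Suppose first that $\tilde f$ is smooth. Put $\phi(s)=\mathbb E\tilde f(\zeta/\sqrt s)$ and $b(s)=\mathbb E\operatorname{tr}\big(\Sigma\nabla^2\tilde f(\zeta/\sqrt s)\big)$. Gaussian integration by parts gives $\mathbb E\langle y,\nabla\tilde f(y)\rangle=b(s)/s$ at $y=\zeta/\sqrt s$, and hence $\phi'(s)=-b(s)/(2s^2)$. Therefore
$$\mathbb Eg(\zeta/\sqrt s)=\frac{b(s)}{2s}-\frac d{ds}\big(s\phi(s)\big).$$
For $s\ge t_0$ we have $\mathbb P(\|\zeta\|/\sqrt s>\varrho/2)\le4KL^{-9}$, so (10) gives $b(s)\le\mathcal E+o(1)$. Integrating,
$$\int_{t_0}^{t_1}\mathbb Eg(\zeta/\sqrt s)\,ds\le\Big(\frac{\mathcal E}2+o(1)\Big)\log\frac{t_1}{t_0}+t_0\phi(t_0).$$

In general, apply this argument to mollifications of $\tilde f$. They retain the global Hessian bound, and the bound on $\operatorname{tr}(\Sigma\nabla^2\tilde f)$ on the ball of radius $\varrho/2$. They converge uniformly together with their gradients, so the last inequality passes to the limit. Finally, $t_0\phi(t_0)\le C_0$. Adding the intervals, the terms $\mathbb Eg(y_t^*)$ in (12) total at most $(\mathcal E/2+o(1))L$.

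**Step 6: the rounds before $\tau_k$.** Let $T_k=\min\{\tau_k,T\}$. By (8),
$$\mu_k\mathbb EN_{T_k,k}\le T_kr_k+\mu_k\mathbb EM_{T_k,k}\le CL^{11}.$$
Hence $\mathbb P(\mu_kN_{T_k,k}>L^{12})\le C/L$. Lemma 1 and the second-moment bound from Step 1 give
$$\sum_{t<T_k}\mathbb E[P_{t+1,k}W_{t,k}]\le\sum_{n<T:\ n\mu_k\le L^{12}}\mathbb EW_k(n)+C\sqrt L\le cL+C\log L+C\sqrt L .$$
The last step uses Lemma 2(c) for $n\mu_k\le1$ and Lemma 2(b) for the remaining $n$.

Summing (12) and adding the contribution of the events $\mathcal G_t^c$, we conclude that
$$R_T\le\Big(\frac{\mathcal E}2+C_0\theta+\frac{2Kc}\theta+o(1)\Big)L .$$
Since $\theta=\sqrt c$, this proves the theorem. ∎

## Appendix D. The $(\log T)^2$ example: proof of Theorem 4

Write $\kappa_k=\log(e/x_k)$. Then
$$F_k(x_k)=\tfrac12x_k(1+\kappa_k),\qquad F_k'(x_k)=\tfrac12\kappa_k,\qquad\gamma_k=x_k\kappa_k,\qquad\epsilon_k=\frac{\kappa_k^2}{1+\kappa_k}.$$
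The optimum at $z>0$ has $\kappa_k=\lambda(z)/z_k$, where $\lambda(z)$ solves $\sum_ke^{1-\lambda/z_k}=1$. The largest share lies in $[1/K,1]$. Together with implicit differentiation, this gives
$$\max_kz_k\le\lambda(z)\le\log(eK)\max_kz_k,\qquad0\le\partial_k\lambda=\frac{x_k\kappa_k^2}{\sum_ix_i\kappa_i}\le2.\tag{13}$$

### D.1 Lower bound

Let task $K$ have constant reward one, and let the other rewards be independent Bernoulli variables. Consider the box
$$\mathcal Q=\{z:\ z_K=1,\ |z_k-2/L|\le2L^{-3}\text{ for }k<K\},$$
with center $z^0$. On $\mathcal Q$ we have $\lambda\ge1$ and $1/z_k=L/2+O(1/L)$ for $k<K$. Hence $x_k=O(T^{-1/2})$ for $k<K$, and $\lambda=\kappa_K=1+O(T^{-1/2})$. By (3), uniformly on $\mathcal Q$ and for $k<K$,
$$p_k\sim\bar p:=\frac{eL}{4\sqrt T},\qquad H_{kk}\sim\bar H:=\sup_{\mathcal Q}\max_{i<K}\frac{\epsilon_ip_i}{z_i}\sim\frac{\bar pL^2}4 .$$
Moreover, the restriction of $H$ to the first $K-1$ coordinates has norm at most $\bar H$.

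On these coordinates, use the prior of Appendix B with center $z^0$ and $\delta=L^{-4}$. Identity (5) holds for $k<K$. We may assume that the algorithm has $\sup_\nu R_T\le KL^2$. Summing (4) with $h=L^{-3}\boldsymbol e_k$ gives
$$\mathbb E_\mu N_{t,k}\le t\big(p_k(\mu)+\bar HL^{-3}\big)+KL^5 .$$
The prior score has second moment $O(L^8)$. Therefore, for $L^7\sqrt T\le t<T$,
$$\mathbb E\sigma_{t,k}^2\le(1+o(1))\,t\bar pL/2 .$$

For $k<K$, let $Y_k$ be the projection of $P_{t+1,k}$ onto the interval with center $p_k(z^0)$ and radius $K\bar HL^{-4}$. This interval contains $p_k(\mu)$ for every $\mu$ in the support of the prior. Take $h_k=(Y_k-p_k(\mu))/\bar H$ and $h_K=0$. Then $\mu+h\in\mathcal Q$ for large $T$, and $h_k(P_{t+1,k}-p_k(\mu))\ge\bar Hh_k^2$. So (4) gives
$$\operatorname{gap}_\mu(P_{t+1})\ge\sum_{k<K}\frac{(Y_k-p_k(\mu))^2}{2\bar H}.$$
By (5) and the Cauchy–Schwarz inequality,
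$$\mathbb E\operatorname{gap}_\mu(P_{t+1})\ge\sum_{k<K}\frac{(\mathbb EH_{kk}(\mu))^2}{2\bar H\,\mathbb E\sigma_{t,k}^2}\ge(1-o(1))\frac{(K-1)L}{4t}.$$
Summing over $L^7\sqrt T\le t<T$ yields $(1-o(1))(K-1)L^2/8$.

### D.2 Upper bound

Let $c=L^{3/2}$ and fix $\eta\in(0,\frac1{8K})$. By continuity in $\nu$, we may assume that all means are positive. Put $\bar\mu=\max_k\mu_k$. Implied constants may depend on $K$ and $\eta$, but not on $\nu$.

**Step 1: a bound for each task.** For $m>0$, put $\lambda=\lambda(m)$ and $\kappa_k=\lambda/m_k$, and define
$$\Psi(s)=\sup_{y\ge0}\Big\{s\Big(y+\frac y2\log\frac1y\Big)-\frac{\lambda y}2\Big\}=\frac s2e^{1-\lambda/s}.$$
Then $V(z)\le\lambda/2+\sum_k\Psi(z_k)$, with equality at $z=m$. Consequently,
$$D(\mu,m)\le\sum_kd_k,\qquad d_k:=\Psi(\mu_k)-\Psi(m_k)-p_k(m)(\mu_k-m_k).$$
We have $\Psi(m_k)=m_kp_k(m)/(1+\kappa_k)$ and $\Psi(um_k)/\Psi(m_k)=ue^{\kappa_k(1-1/u)}\le u^{1+\kappa_k}$. Hence
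$$d_k\le p_k(m)\,m_k\,\varphi_{1+\kappa_k}(\mu_k/m_k).\tag{14}$$

**Step 2: concentration.** By Bernstein's inequality, outside an event of probability $2K/T^2$,
$$|S_k(n)-n\mu_k|\le\sqrt{6n\mu_kL}+2L\qquad\text{for all }k\text{ and all }n\le T.\tag{15}$$
The exceptional event contributes $O(1)$ to the regret. For large $T$, (15) implies
$$(1-\eta)\mu_k\le m_{t,k}\le(1+\eta)\mu_k+\frac{2c}{N_{t,k}+1}.\tag{16}$$
Below we assume (15) to derive pathwise bounds of the form $P_{t+1,k}\psi(N_{t,k},S_{t,k})$, with deterministic $\psi\ge0$. We then drop the event (15) and apply Lemma 1.

**Step 3: rounds with a large overestimate.** Suppose that $m_{t,i}>\mu_i+2\eta\bar\mu$ for some $i$, and choose such an $i$ with $m_{t,i}$ maximal. Then $\max_km_{t,k}\le m_{t,i}/\eta$, so (13) gives $P_{t+1,i}\ge(eK)^{-1/\eta}$. By (16), $N_{t,i}+1\le2c/(\eta\bar\mu)$. The regret of this round is at most $K\bar\mu$, and hence at most
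$$K\bar\mu\,(eK)^{1/\eta}\sum_iP_{t+1,i}\,\mathbb I\{N_{t,i}+1\le2c/(\eta\bar\mu)\}.$$
These rounds therefore cost $O(c)$ in total.

**Step 4: the other rounds.** Now $\|m_t-\mu\|_\infty\le2\eta\bar\mu$. By (13), $|\lambda(m_t)/\lambda(\mu)-1|\le4K\eta$ and $\lambda(m_t)\ge\bar\mu/2$. Fix $k$, write $m=m_t$ and $n=N_{t,k}$, and distinguish three cases.

*Case 1: $\kappa_k>4L$.* Since $m_k\ge\mu_k/2$, we have $\lambda(m)/\mu_k>2L$. Thus $d_k\le\Psi(\mu_k)+p_k(m)m_k=O(T^{-2})$.

*Case 2: $\kappa_k\le4L$ and $n\le L^8/\bar\mu$.* From $c/(n+1)\le m_k\le2\bar\mu$ we get $n+1\ge c/(2\bar\mu)$. Bound (14) using $\varphi_{1+4L}$. Lemma 2(a) applies because $c\ge2+2L$. The total cost is at most the sum of $c/(n+1)$ over this range of $n$, which is $O(c\log L)$.

*Case 3: $\kappa_k\le4L$ and $n>L^8/\bar\mu$.* Here $m_k\ge\bar\mu/(8L)$. So (16) gives $\mu_k\ge\bar\mu/L^2$, and $n\mu_k\ge L^6$. Then (15) gives $|m_k/\mu_k-1|\le L^{-2}$. With $\kappa_k^*=\lambda(\mu)/\mu_k$ and $\eta'=5K\eta$, it follows that
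$$|\kappa_k/\kappa_k^*-1|\le\eta',\qquad P_{t+1,k}\le\bar P_k:=7Le^{-(1-\eta')\kappa_k^*}.$$
Since $\varphi_{1+\kappa}''(u)=\kappa u^{\kappa-1}$, Taylor's theorem and (14) yield
$$d_k\le(1+o(1))\,\frac{\kappa_k}2\,P_{t+1,k}\,\frac{(m_k-\mu_k)^2}{\mu_k}.$$

By (15), the last fraction is $O(L/n)$. Hence rounds with $n>L^2T\bar P_k$ have $d_k=O(1/T)$. For each fixed $n$ with $L^6/\mu_k\le n\le L^2T\bar P_k$, the fraction computed from $n$ samples has expectation at most
$$\frac{n\mu_k+c^2}{(n+1)^2\mu_k}\le\frac{1+o(1)}n .$$
The total cost of Case 3 for task $k$ is thus at most
$$O(1)+(1+o(1))\frac{1+\eta'}2\,\kappa_k^*\big(L+\log(7L^3)-(1-\eta')\kappa_k^*\big)_+\le(1+o(1))\,\frac{1+\eta'}{1-\eta'}\cdot\frac{L^2}8 .$$
For a task with $\mu_k=\bar\mu$ we have $\kappa_k^*\le\log(eK)$, and the left side is $O(L)$.

All the other contributions are $o(L^2)$. Letting $T\to\infty$ and then $\eta\to0$ completes the proof. ∎

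## Appendix E. Comparisons: proof of Proposition 1

(i) The upper bound $R_T=O(L^2)$ is Theorem 1 of Bachoc et al., quoted in the introduction. For these curves $V(z)=\|z\|$ on the positive orthant, $p^*=p(\mu)=(2,1)/\sqrt5$, and $\operatorname{gap}_\mu(P)=\frac{\|\mu\|}2\|P-p^*\|^2$. The Cauchy–Schwarz inequality gives
$$\mathbb E|N_{t,k}-tp_k^*|\le\sqrt t+\sqrt{2tR_T}=O(L\sqrt t).$$
So for large $T$ and $\sqrt T\le t<T$, the event $\{N_{t,1}\ge t/2,\ N_{t,2}\ge t/4\}$ has probability at least $\frac12$.

On this event their algorithm plays $P_{t+1}=u/\|u\|$, where $u_k=\mu_k+\sqrt{\log(8T^2)/(1+N_{t,k})}$. Put $s=\sqrt{\log(8T^2)/(t+1)}$. Then $u_1\le1+\sqrt2s$, $u_2\ge\frac12+s$ and $\|u\|\le2$. Projecting onto the unit vector $(-1,2)/\sqrt5$, which is orthogonal to $p^*$, we get
$$\|P_{t+1}-p^*\|\ge\frac{2u_2-u_1}{\sqrt5\,\|u\|}\ge\frac{(2-\sqrt2)s}{2\sqrt5}.$$
Each such round has expected regret $\Omega(L/t)$, and these terms sum to $\Omega(L^2)$.

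(ii) Play greedily for $m_{t,k}=(1+\sum_{s\le t}G_{s,k})/(t+1)$. Put $q=1/(1-a)$ and $W_{t,k}=m_{t,k}\varphi_q(\mu_k/m_{t,k})$. Since $\sum_kp_k(m_t)^{1/a}=1$, inequality (2) and Hölder's inequality give $D(\mu,m_t)\le(\sum_kW_{t,k}^q)^{1/q}$. By Jensen's inequality and Lemma 2(b) with $j=\lceil q\rceil$, the expectation is at most $C_aK^{1-a}/(t+1)$. Summing over $t<T$ proves the claim. ∎
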